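# Newton or gradient? Local rates of the Newton-Gradient method for multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton-Gradient method of Gonçalves, Lima, and Prudente applies the inverse of a weighted Hessian to the multiobjective steepest descent direction, and shifts that matrix until the result passes a descent test. We ask how fast it converges. Without safeguards, and with Lipschitz Hessians, it converges Q-quadratically near any Pareto critical point whose weighted Hessians are nonsingular. The descent test typically destroys this rate. Consider a problem with $2\le m\le n$ objectives and a Pareto point with positive multipliers, Jacobian of rank $m-1$, and positive definite reduced Hessian. Assume that the parameter of the length safeguard is below the reciprocal of the largest eigenvalue of the reduced Hessian. Under a generic observability condition, every infinite run that converges to this point with finitely many unshifted iterations becomes a steepest descent run: the shifts blow up, the rate is linear, and accuracy $\varepsilon$ costs $\Theta(\log^2(1/\varepsilon))$ linear systems. With a fixed backtracking factor and dyadic shifts, this behavior occurs from a set of starting points of density one. Under a generic condition involving third derivatives, no infinite run converges Q-superlinearly to the point. We also prove a rigidity theorem for strongly convex quadratic problems and restore the fast rate by a watchdog strategy.

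**Keywords:** Multiple objective programming, Newton-Gradient method, safeguards, local convergence, observability

**AMS subject classifications:** 49M15, 65K05, 90C26, 90C29

## 1 Introduction

In multiobjective optimization, several functions compete, and one looks for *Pareto optimal* points, at which no objective can be improved at no cost to the others. Descent methods approach such points along directions in which all the objectives decrease. The basic examples are the steepest descent method [7] and the Newton method [6].

The Newton method converges quadratically when every objective has a positive definite and Lipschitz continuous Hessian [6, 15]. Positive definiteness of each Hessian is also assumed in the local analyses of methods designed for nonconvex problems, including the safeguarded Newton method [9], a BFGS-type method [12], and cubic regularization [8]. These methods keep one matrix per objective. Chen and Yang [3] use a single matrix and compute the weights of the objectives in the metric that it defines. Their superlinear convergence theorem requires positive definiteness only of a weighted Hessian, but assumes that the iterates converge and that unit steps are eventually accepted.

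A particularly simple one-matrix scheme is the *Newton-Gradient method* of Gonçalves, Lima, and Prudente [9]. It takes the weights from the steepest descent subproblem and computes the Newton direction of the resulting weighted sum, which we call the *pure* direction. A multiple of the identity, the *shift*, is added to the weighted Hessian until the direction passes a descent test. The direction is then lengthened if it is too short. In [9], the method is proved to be globally convergent, and an example shows that shifts may be needed arbitrarily close to Pareto optimal points. No rate is given there, and we know of no later study of its local rate. This leaves a natural question: near a solution, is it a Newton method or a gradient method?

For one objective, such safeguards are eventually inactive near a nondegenerate minimizer, provided that their parameters are small; see [1]. With several objectives, the cone of descent directions collapses onto the kernel $K$ of the Jacobian as a Pareto point with positive multipliers is approached. The inverse of the weighted Hessian $H$ usually moves the steepest descent direction out of $K$. Some objective then increases to first order, and shortening the step does not produce descent.

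We first observe that this does no harm to the pure iteration. A short argument gives Q-quadratic convergence when the weighted Hessians are nonsingular and the Hessians are Lipschitz continuous, with no convexity or rank assumption (Theorem 4). A watchdog strategy globalizes it. We then turn the example of [9] into a rigidity theorem. For strongly convex quadratics, the pure direction can yield descent throughout a neighborhood of a *regular* Pareto point (see section 2.2) only if the Hessians have a common invariant subspace of dimension $m-1$ containing the differences of the minimizers (Theorem 7).

Our main results concern the safeguarded method near a regular point. They require the length parameter $\Gamma_2$ to be below the reciprocal of the largest eigenvalue of the reduced Hessian. Suppose that no eigenvector of $H$ lies in $K$. Then, along any infinite run that converges to the point and uses the pure direction finitely often, the shift grows like the reciprocal of the stationarity residual. The search direction equals $\Gamma_2$ times the steepest descent direction, up to a second-order term (Theorem 10). With a fixed backtracking factor and dyadic shifts, a set of starting points of density one produces such runs, with limits near the given point (Theorem 11). To deal with the remaining runs, we use a theorem of Fakhruddin [5] on periodic points. Under a condition involving third derivatives, no infinite run converges Q-superlinearly to the point (Theorem 12). Both conditions hold at almost every regular point of almost every cubic perturbation of a $C^3$ problem (Theorem 13).

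Section 2 recalls the method and describes its directions near a regular point. Sections 3 and 4 treat the pure and the safeguarded iterations, respectively. Section 5 discusses the limits of the results.

## 2 Preliminaries

We consider the minimization of a twice continuously differentiable function $F\colon\mathbb R^n\to\mathbb R^m$, with Jacobian $JF$. Inequalities between vectors are componentwise, $\Delta$ is the unit simplex of $\mathbb R^m$, and $\mathbb B[x,\delta]$ is a closed Euclidean ball. A set $\Omega$ has *density one* at $\bar x$ if
$$\operatorname{vol}(\Omega\cap\mathbb B[\bar x,\delta])/\operatorname{vol}(\mathbb B[\bar x,\delta])\to1\quad\text{as }\delta\downarrow0 .$$
We write $a\asymp b$ if $a/b$ lies between two positive constants. Set
$$f(x,d):=\max_{j=1,\dots,m}\langle\nabla F_j(x),d\rangle .$$
A vector $d$ is a *descent direction* at $x$ if $f(x,d)<0$. The point $x$ is *Pareto critical* if it has no descent direction.

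### 2.1 The Newton-Gradient Method

Define the residual
$$r(x):=\min_{\lambda\in\Delta}\Big\|\sum_{j=1}^m\lambda_j\nabla F_j(x)\Big\|,\tag{1}$$
and let $\lambda(x)$ be any minimizer. The steepest descent direction is $d_{SD}(x):=-\sum_j\lambda_j(x)\nabla F_j(x)$. The function $r$ is locally Lipschitz continuous and vanishes exactly at the Pareto critical points, and $f(x,d_{SD}(x))=-r(x)^2$; see [7, 13]. At noncritical points, put $v(x):=d_{SD}(x)/r(x)$. Finally, define
$$B(x):=\sum_{j=1}^m\lambda_j(x)\nabla^2F_j(x),\qquad p(x,\mu):=(B(x)+\mu I)^{-1}d_{SD}(x),$$
whenever the inverse exists. The pure direction is $p(x,0)$.

**Algorithm 1.** *(The Safeguarded Newton-Gradient Algorithm [9, Algorithm 3])*

**Step 0.** Choose $x^0\in\mathbb R^n$, $\Gamma_1\in\,]0,1[$, $\Gamma_2\ge0$, $\sigma\in\,]0,1/2[$, $0<\omega_1<\omega_2<1$, and $\eta\in[0,1[$. Put $C^0=F(x^0)$, $q_0=1$, and $k=0$.

**Step 1.** If $r(x^k)=0$, stop.

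**Step 2.** If $B(x^k)$ is positive definite, put $\mu=0$. Otherwise, choose $\mu\ge1$ such that $B(x^k)+\mu I$ is positive definite.

**Step 3.** Replace $\mu$ by $\max\{2\mu,1\}$ as long as the following inequality fails:
$$f(x^k,p(x^k,\mu))\le-\Gamma_1r(x^k)\|p(x^k,\mu)\| .\tag{2}$$
Call the final value $\mu_k$, and put $p^k=p(x^k,\mu_k)$.

**Step 4.** Put $\beta_k=\max\{1,\Gamma_2r(x^k)/\|p^k\|\}$ and $d^k=\beta_kp^k$.

**Step 5.** Starting from $t=1$, replace $t$ by a number in $[\omega_1t,\omega_2t]$ until
$$F_j(x^k+td^k)\le C_j^k+\sigma tf(x^k,d^k),\quad j=1,\dots,m.\tag{3}$$
Call the final value $t_k$. Put $x^{k+1}=x^k+t_kd^k$, $q_{k+1}=\eta q_k+1$, and $C^{k+1}=(\eta q_kC^k+F(x^{k+1}))/q_{k+1}$. Increase $k$ and return to Step 1.

As in the implementation described in [9, Section 5.1], the positive shifts of Step 2 are at least one, and we take them to be bounded on bounded sets. We exclude $\Gamma_1=1$, for which only positive multiples of $d_{SD}$ pass the test (2). We add the value $\Gamma_2=0$, which switches off the length safeguard.

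The algorithm is well defined and, if $\Gamma_2>0$, its limit points are Pareto critical [9, Theorems 16 and 17]. By (3) and the update of $C^k$,
$$F(x^k)\le C^k\le C^1<F(x^0),\quad k\ge1.\tag{4}$$
We abbreviate $r_k:=r(x^k)$ and $v^k:=v(x^k)$. Iteration $k$ is called *pure* if $\mu_k=0$, and a *full pure step* if, in addition, $t_k=\beta_k=1$.

### 2.2 Directions near a Regular Point

Let $2\le m\le n$. We call $\bar x$ *regular* if:

- $JF(\bar x)$ has rank $m-1$, and $\sum_j\bar\lambda_j\nabla F_j(\bar x)=0$ for some $\bar\lambda\in\Delta$ with positive entries;
- $H:=\sum_j\bar\lambda_j\nabla^2F_j(\bar x)$ is positive definite on $K:=\ker JF(\bar x)$.

These are classical sufficient conditions for local Pareto optimality [14]; see also [11]. Let $P$ be the orthogonal projection onto $K$. The *reduced Hessian* is $R:=PH|_K$, and its distinct eigenvalues are denoted by $0<h_1<\dots<h_s$. Define
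$$M:=\{w\in K\mid Hw\in K\},\qquad\chi(w):=f(\bar x,-Hw).$$
Since $\bar\lambda>0$,
$$f(\bar x,w)\ge0\ \text{ for all }w\in\mathbb R^n,\ \text{ with equality if and only if }w\in K.\tag{5}$$
In particular, $\chi>0$ on $K\setminus M$.

We call a regular point *coupled* if no eigenvector of $H$ lies in $K$. Since $H=R$ on $M$, this is equivalent to saying that no eigenvector of $R$ lies in $M$. It is the Hautus criterion [10] for observability of the pair $(H,JF(\bar x))$.

Unless stated otherwise, asymptotic notation refers to the current point tending to $\bar x$. It is uniform in the direction, the shift, and the earlier history of a run. The next lemma collects standard consequences of regularity.

**Lemma 1.** *Let $\bar x$ be regular.*

*(a) Near $\bar x$, the vector $\lambda(x)$ is unique and positive, $\lambda(\cdot)$ and $d_{SD}(\cdot)$ are $C^1$, and $\langle\nabla F_j(x),d_{SD}(x)\rangle=-r(x)^2$ for all $j$. The Jacobian of $d_{SD}$ at $\bar x$ is $-PH$.*

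*(b) If $f(x,d)\le0$, then $d=Pd+o(\|d\|)$.*

*(c) The Pareto critical points near $\bar x$ are regular and form a $C^1$ manifold of dimension $m-1$, along which $H$ and $P$ vary continuously. They are coupled if $\bar x$ is coupled.*

*Proof.* (a) Every linear relation among the gradients at $\bar x$ is a multiple of $\bar\lambda$. Hence the gradients are affinely independent at and near $\bar x$. The element of least norm in their affine hull has barycentric coordinates that are $C^1$ in $x$ and equal to $\bar\lambda$ at $\bar x$. These coordinates stay positive nearby, so they solve (1).

Let $P(x)$ be the orthogonal projection onto the orthogonal complement of the differences $\nabla F_i(x)-\nabla F_j(x)$. Then $P(\cdot)$ is $C^1$, $P(\bar x)=P$, and
$$d_{SD}(x)=-P(x)\sum_{j=1}^m\lambda_j\nabla F_j(x)\quad\text{for every }\lambda\in\Delta.\tag{6}$$
Thus all the slopes $\langle\nabla F_j(x),d_{SD}(x)\rangle$ coincide. Differentiating (6) with $\lambda=\bar\lambda$ at $\bar x$, where the sum vanishes, gives the Jacobian.

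(b) As $x\to\bar x$, every limit $w$ of such normalized directions satisfies $f(\bar x,w)\le0$. By (5), $w\in K$.

(c) By (b), the critical points near $\bar x$ are the zeros of $Pd_{SD}$. Its derivative $-PH$ maps onto $K$ because $R$ is invertible, and $\dim K=n-m+1$. This gives the manifold. At its points, the Jacobian has rank $m-1$ and its kernel is the range of $P(x)$. The other claims follow from continuity and the compactness of the unit sphere. □

We will obtain density statements from the following observation.

**Lemma 2.** *Let $\bar x$ be regular, let $\Omega\subset\mathbb R^n$, and let $\mathcal N$ be a countable union of proper subspaces of $K$. Assume that every sequence of noncritical points $x^i\to\bar x$ with $v(x^i)\to v\in K\setminus\mathcal N$ eventually lies in $\Omega$. Then the interior of $\Omega$ has density one at $\bar x$.*

*Proof.* Every such sequence eventually lies in the interior of $\Omega$. Otherwise, small perturbations of its terms would contradict the assumption. Since $PH$ maps onto $K$, almost every $\xi\in\mathbb R^n$ satisfies $PH\xi\notin\mathcal N\cup\{0\}$. For such $\xi$, the expansion $d_{SD}(\bar x+\delta\xi)=-\delta PH\xi+o(\delta)$ shows that $\bar x+\delta\xi$ is interior to $\Omega$ for all small $\delta>0$. Dominated convergence on the unit ball completes the proof. □

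We now describe the shifted directions. Item (b) shows that descent with bounded shifts forces the direction toward $M$, whatever the shift is.

**Lemma 3.** *Let $\bar x$ be regular. For noncritical $x$ and $\mu\ge0$ with $B(x)+\mu I$ nonsingular, write $p=p(x,\mu)$.*

*(a) If $f(x,p)\le0$, then $p=(R+\mu I)^{-1}Pd_{SD}(x)+o(\|p\|)$ and $\|p\|\asymp r(x)/(1+\mu)$.*

*(b) If $x^i\to\bar x$, $v(x^i)\to v$, $\mu_i\to\mu<\infty$, and $f(x^i,p(x^i,\mu_i))\le0$ for all $i$, then $v\in(R+\mu I)M$.*

*(c) As $x\to\bar x$ and $\mu\to\infty$, we have $p/\|p\|=v(x)+O(1/\mu)$ and*
$$\mu\,\frac{f(x,p)}{\|p\|}=\chi(v(x))-\mu r(x)+o(1).\tag{7}$$

*Proof.* (a) By Lemma 1(b) and $B(x)\to H$,
$$Pd_{SD}(x)=PB(x)p+\mu Pp=(R+\mu I)Pp+o(\|p\|).$$
Apply $(R+\mu I)^{-1}$, whose norm is at most $1/h_1$, and use $p=Pp+o(\|p\|)$ again. The estimate of $\|p\|$ follows because $\|Pd_{SD}(x)\|=(1+o(1))r(x)$.

(b) We have $v\in K$. By (a), $p(x^i,\mu_i)/r(x^i)$ tends to $w:=(R+\mu I)^{-1}v\in K$. Passing to the limit in the definition of $p$ gives $(H+\mu I)w=v\in K$. Hence $w\in M$.

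(c) Put $u:=\mu p/r(x)$. Then $u=v(x)-B(x)v(x)/\mu+O(\mu^{-2})$, which gives the first claim. All the slopes along $v(x)$ equal $-r(x)$, so
$$\mu f(x,u)=-\mu r(x)+f(x,-B(x)v(x))+O(1/\mu)=-\mu r(x)+\chi(v(x))+o(1).$$
Division by $\|u\|=1+O(1/\mu)$ changes the right-hand side by $O(r(x)+1/\mu)$. □

## 3 The Pure Newton-Gradient Iteration

This section studies the iteration
$$x^{k+1}=x^k+p(x^k,0).\tag{8}$$
We show that it is fast, although its directions are rarely descent directions.

### 3.1 Quadratic Convergence

Here $m$ and $n$ are arbitrary. We call a Pareto critical point $\bar x$ *nonsingular* if $\sum_j\lambda_j\nabla^2F_j(\bar x)$ is nonsingular for every $\lambda\in\Delta$ with $\sum_j\lambda_j\nabla F_j(\bar x)=0$. The proof below is the classical Newton estimate, combined with the fact that updating the weights can only lower the residual.

**Theorem 4.** *Let $\bar x$ be a nonsingular Pareto critical point, and let $V$ be a neighborhood of it. If $x^0$ is close enough to $\bar x$, then (8) is well defined, stays in $V$, and satisfies $r_{k+1}\le r_k/2$. It either reaches a Pareto critical point or converges Q-superlinearly to one. The rate is Q-quadratic if the Hessians are Lipschitz continuous near $\bar x$.*

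*Proof.* Every limit of $\lambda(x)$ as $x\to\bar x$ annihilates the gradients at $\bar x$. Hence there are $b,\delta>0$ such that $\|B(x)^{-1}\|\le b$ on $\mathbb B[\bar x,2\delta]\subset V$, for every choice of $\lambda(x)$. Let $\varpi$ be a common modulus of continuity of the Hessians on this ball. After reducing $\delta$, we may assume that $\varpi\le1/(2b)$.

Let $p=p(x,0)$, so that $\|p\|\le br(x)$. If $x$ and $x+p$ lie in the ball, then (1) and the definition of $p$ give
$$r(x+p)\le\Big\|\sum_j\lambda_j(x)\big[\nabla F_j(x+p)-\nabla F_j(x)-\nabla^2F_j(x)p\big]\Big\|\le b\,\varpi(br(x))\,r(x).\tag{9}$$
Suppose that $\|x^0-\bar x\|\le\delta$ and $2br_0\le\delta$. By induction, the iterates stay in the ball and $r_{k+1}\le r_k/2$. They therefore converge to a critical point $x^*$, with $\|x^k-x^*\|\le2br_k$. Also $r_k=O(\|x^k-x^*\|)$, since $r$ is locally Lipschitz continuous. Both rates now follow from (9). □

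For quadratic objectives, the middle term of (9) vanishes, so one step suffices. In general, the iteration can be globalized by the watchdog idea of [2], as follows.

**Algorithm 2.** *(A Newton-Gradient Algorithm with a Watchdog)*

**Step 0.** Initialize as in Algorithm 1, with $\Gamma_2>0$.

**Step 1.** Put $z=x^k$.

**Step 2.** If $r(z)=0$, stop. If $B(z)$ is nonsingular and $z^+:=z+p(z,0)$ satisfies $r(z^+)\le r(z)/2$ and $F(z^+)\le F(x^0)$, replace $z$ by $z^+$ and repeat Step 2.

**Step 3.** Discard $z$, perform one iteration of Algorithm 1 from $x^k$, and return to Step 1.

If the algorithm does not stop, its *final sequence* is the sequence of points $z$ of a Step 2 that is repeated forever or, if there is no such step, the sequence $\{x^k\}$.

**Corollary 5.** *Every limit point $\bar x$ of the final sequence is Pareto critical and satisfies $F(\bar x)\le F(x^0)$. If $\bar x$ is nonsingular, the final sequence converges to it Q-superlinearly, and Q-quadratically if the Hessians are Lipschitz continuous near $\bar x$.*

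*Proof.* The first claim follows from the tests in Step 2, or from (4) and the global convergence of Algorithm 1. Let $\bar x$ be nonsingular. If the final sequence were $\{x^k\}$, then $V:=\{x\mid F(x)<F(x^0)\}$ would be a neighborhood of $\bar x$, by (4). By Theorem 4, Step 3 would never be reached from an iterate close to $\bar x$, a contradiction. Hence the final sequence obeys (8), and Theorem 4 applies once it comes close to $\bar x$. □

### 3.2 Failure of Descent

The following result shows that the phenomenon in [9, Example 1] occurs at most points near $\bar x$, unless $K$ is invariant under $H$.

**Theorem 6.** *Let $\bar x$ be regular, with $H$ nonsingular and $M\ne K$. Then the set of points at which $f(x,p(x,0))>0$ contains an open set of density one at $\bar x$. If $M=\{0\}$, it contains all noncritical points near $\bar x$.*

*Proof.* Apply Lemma 3(b) with $\mu_i=0$, and Lemma 2 with $\mathcal N=RM$. If $M=\{0\}$, then $RM$ contains no unit vector, and the second claim follows from Lemma 3(b). □

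The tangent space at $\bar x$ of the manifold of critical points is $\ker PH$. Thus the exceptional case $M=K$ means that all the gradients are tangent to this manifold. For quadratic problems, this condition is rigid.

**Theorem 7.** *Let $F_j(x)=\frac12\langle A_j(x-a_j),x-a_j\rangle$, with each $A_j$ symmetric positive definite, and let $\bar x$ be regular. The following statements are equivalent:*

*(a) $M=K$ at every Pareto critical point near $\bar x$;*

*(b) some subspace of dimension $m-1$ contains all the differences $a_i-a_j$ and is invariant under every $A_j$.*

*In particular, (b) is necessary for the pure direction to yield descent at all noncritical points of a neighborhood of $\bar x$.*

*Proof.* The critical points near $\bar x$ are
$$x(\lambda)=H(\lambda)^{-1}\sum_j\lambda_jA_ja_j,\qquad H(\lambda):=\sum_j\lambda_jA_j,$$
with $\lambda\in\Delta$ near $\bar\lambda$. If (b) holds, the subspace contains every $x(\lambda)-a_j$, and hence every gradient at $x(\lambda)$. It therefore equals $K^\perp$, and (a) follows.

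Assume (a). We regard $H$, $K$, $P$, and $Q:=I-P$ as functions of $\lambda$, and note that $Q$ is rational. We compute the second derivatives of $\psi:=\operatorname{tr}(HQ)$ in two ways.

For $c\in\mathbb R^m$ with $\sum_jc_j=0$, let $\partial_c$ denote the derivative in the direction $c$, and put
$$A_c:=\sum_jc_jA_j,\qquad w_c:=\sum_jc_j\nabla F_j(x(\lambda)).$$
The map $c\mapsto w_c$ is an isomorphism onto $K^\perp$, and $\partial_cx=-H^{-1}w_c$. By (a), $\partial_cx\in K^\perp$. For a second such vector $b$, differentiating $Qw_b=w_b$ and $Q\partial_bx=\partial_bx$ gives
$$(\partial_cQ)w_b=PA_b\,\partial_cx,\qquad(\partial_cQ)\partial_bx=P\,\partial_c\partial_bx=(\partial_bQ)\partial_cx.\tag{10}$$
At $\bar\lambda$, choose an orthonormal basis $e_1,\dots,e_{m-1}$ of $K^\perp$ with $He_i=\theta_ie_i$, where $\theta_i>0$. Choose $c^i$ with $w_{c^i}=e_i$, so that $\partial_{c^i}x=-e_i/\theta_i$. Then (10) yields
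$$(\partial_{c^i}Q)e_l=\frac{\theta_l}{\theta_i}(\partial_{c^l}Q)e_i=-\frac1{\theta_i}PA_{c^i}e_l .$$
The symmetric matrix $\partial_cQ$ maps $K$ into $K^\perp$ and $K^\perp$ into $K$, while $H$ preserves both spaces. Hence $\operatorname{tr}(H\partial_cQ)=0$, and $\partial_c\psi=\operatorname{tr}(A_cQ)$ near $\bar\lambda$. Consequently, at $\bar\lambda$,
$$\partial_{c^i}^2\psi=2\sum_l\langle A_{c^i}e_l,(\partial_{c^i}Q)e_l\rangle=-\frac2{\theta_i}\sum_l\|PA_{c^i}e_l\|^2.\tag{11}$$

On the other hand, $g(t):=\psi(\bar\lambda+tc)$ is a rational function. For small $t$, it is a sum of $m-1$ of the eigenvalues $\nu_1(t),\dots,\nu_n(t)$ of $H(\bar\lambda)+tA_c$. It is therefore a root of
$$\prod_{|J|=m-1}\Big(X-\sum_{i\in J}\nu_i(t)\Big),$$
which is monic in $X$ and has coefficients in $\mathbb R[t]$. By the rational root theorem, $g$ is a polynomial. It is then a root for every real $t$, so $|g(t)|\le(m-1)\|H(\bar\lambda)+tA_c\|$. Thus $g$ is affine.

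It follows from (11) that $PA_cQ=0$ at $\bar\lambda$ for every $c$. Each $A_j$ has the form $H(\bar\lambda)+A_c$, so each $A_j$ preserves $K^\perp$. Moreover, $\bar x-a_j=A_j^{-1}\nabla F_j(\bar x)\in K^\perp$. This proves (b). The last assertion follows by applying Theorem 6 at the critical points near $\bar x$. □

For two objectives, (b) says that the line joining the two minimizers is a principal axis of both quadratics.

## 4 The Safeguarded Newton-Gradient Method

We now turn to Algorithm 1. The idea is that, near a regular point, its shifted iterations act on $d_{SD}$ like a power method for $R$. They drive $v^k$ toward an eigenspace of $R$, where, at a coupled point, no bounded shift yields descent.

### 4.1 Degeneration to Steepest Descent

Given a regular point $\bar x$, put
$$y^k:=Pd_{SD}(x^k),\qquad\tau_k:=\frac{t_k\beta_k}{1+\mu_k},\qquad\varphi_\mu(h):=\frac{(1+\mu)h}{h+\mu}.$$
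Then $\|y^k\|=(1+o(1))r_k$. The number $\varphi_\mu(h)$ is nondecreasing in $h>0$ and lies between $1$ and $h$. The next lemma describes one iteration.

**Lemma 8.** *Let $\bar x$ be regular and $\Gamma_2h_s<1$. There is $c>0$ such that, for every noncritical iterate $x^k$ of Algorithm 1 close enough to $\bar x$:*

*(a) $t_k\ge c$;*

*(b) $\tau_k\varphi_{\mu_k}(h_s)\le1$ and $y^{k+1}=\big(I-\tau_k\varphi_{\mu_k}(R)\big)y^k+o(\tau_kr_k)$;*

*(c) unless iteration $k$ is a full pure step, $\tau_k\varphi_{\mu_k}(h_s)\le1-c$ and $r_{k+1}\ge cr_k$;*

*(d) $\|y^k\|-\|y^{k+1}\|\asymp\tau_kr_k\asymp\|x^{k+1}-x^k\|$.*

*Consequently, a run that comes close enough to $\bar x$ stays in any prescribed neighborhood of $\bar x$ and has finite length. If $\bar x$ is a limit point of an infinite run, then $x^k\to\bar x$ and $\|x^k-\bar x\|\asymp r_k$.*

*Proof.* Lemma 3(a) gives $\|p^k\|\ge(1-o(1))r_k/(h_s+\mu_k)$. Hence
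$$\kappa_k:=\frac{\beta_kh_s}{h_s+\mu_k}\le\max\Big\{\frac{h_s}{h_s+\mu_k},\ \Gamma_2h_s+o(1)\Big\}\le1,\tag{12}$$
and $\tau_k\varphi_{\mu_k}(h_s)=t_k\kappa_k\le1$. In particular, $\tau_k$ is bounded and $\|d^k\|=O(r_k)$.

By (2), $-f(x^k,d^k)$ is then at least a fixed positive multiple of $\|d^k\|^2$. Since $F(x^k)\le C^k$, Taylor's formula shows that (3) holds for all $t$ below a fixed positive number. This proves (a).

The step $x^{k+1}-x^k=\tau_k(1+\mu_k)p^k$ has norm $\asymp\tau_kr_k$. By Lemma 1(a),
$$d_{SD}(x^{k+1})=d_{SD}(x^k)-PH(x^{k+1}-x^k)+o(\|x^{k+1}-x^k\|).\tag{13}$$
Inserting the formula of Lemma 3(a) gives (b).

If $\mu_k=0$, then (12) forces $\beta_k=1$. Thus an iteration that is not a full pure step has $\mu_k\ge1$ or $t_k\le\omega_2$. In both cases, $t_k\kappa_k$ is bounded away from one, and (c) follows from (b).

The eigenvalues of $I-\tau_k\varphi_{\mu_k}(R)$ lie in $[0,1-\tau_k\min\{1,h_1\}]$, and $\|y^{k+1}-y^k\|=O(\tau_kr_k)$. This proves (d).

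Finally, (d) telescopes. As long as the run stays near $\bar x$, its length after iteration $k$ is $O(r_k)$. By induction, it never leaves. The last assertion follows from this bound and the Lipschitz continuity of $r$. □

For $y\in K\setminus\{0\}$ and $1\le i\le s$, let $y'$ be the projection of $y$ onto the sum of the eigenspaces of $h_1,\dots,h_i$, and put
$$z_i(y):=\|y-y'\|/\|y'\|\in[0,\infty].$$
Thus $z_s\equiv0$. The following estimate adapts the classical argument behind Poincaré's theorem on recurrences; see [4].

**Lemma 9.** *Under the assumptions of Lemma 8, there is $\gamma>0$ with the following property. Fix $Z>0$ and $i<s$. If $x^k$ is close enough to $\bar x$, $\mu_k\ne0$, and $z_i(y^k)\le Z$, then $\gamma\tau_k\le1$ and*
$$z_i(y^{k+1})\le(1-\gamma\tau_k)z_i(y^k)+o(\tau_k).\tag{14}$$
*In particular, $z_i(y^{k+1})\le Z$.*

*Proof.* For $\mu\ge1$,
$$\varphi_\mu(h_{i+1})-\varphi_\mu(h_i)=\frac{\mu(1+\mu)(h_{i+1}-h_i)}{(h_i+\mu)(h_{i+1}+\mu)}\ge\gamma:=\frac{\min_l(h_{l+1}-h_l)}{(1+h_s)^2}.$$
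Put $\alpha:=1-\tau_k\varphi_{\mu_k}(h_i)$. By Lemma 8(c), $\alpha\in[c,1]$. The eigenvalues of $I-\tau_k\varphi_{\mu_k}(R)$ are at least $\alpha$ on the first $i$ eigenspaces, and lie in $[0,\alpha-\gamma\tau_k]$ on the others. Hence $\gamma\tau_k\le1$, and Lemma 8(b) gives
$$z_i(y^{k+1})\le\frac{(\alpha-\gamma\tau_k)z_i(y^k)+o(\tau_k)}{\alpha-o(\tau_k)}.$$
This implies (14). Near $\bar x$, the error term in (14) is at most $\gamma\tau_kZ$, which gives the last claim. □

We can now state the main theorem.

**Theorem 10.** *Assume that an infinite run of Algorithm 1 has a regular and coupled limit point $\bar x$, and that $\Gamma_2h_s<1$. Assume also that only finitely many iterations are pure, which is automatic if $M=\{0\}$ or if $H$ has a negative eigenvalue. Then $x^k\to\bar x$, $\|x^k-\bar x\|\asymp r_k$, and the following statements hold.*

*(a) We have $\mu_k\asymp1/r_k$. More precisely, $\liminf_k\chi(v^k)>0$ and*
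$$\chi(v^k)-o(1)\le(1-\Gamma_1)\mu_kr_k\le2\chi(v^k)+o(1).$$

*(b) If $\Gamma_2>0$, there is an eigenvalue $h$ of $R$ such that*
$$d^k=\Gamma_2d_{SD}(x^k)+O(r_k^2),\qquad\frac{r_{k+1}}{r_k}=1-t_k\Gamma_2h+o(1),$$
*with $t_k$ bounded away from zero. As $\varepsilon\downarrow0$, reaching $r_k\le\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ iterations and $\Theta(\log^2(1/\varepsilon))$ linear systems.*

*(c) If $\Gamma_2=0$, then $r_k\asymp1/k$.*

*Proof.* Convergence follows from Lemma 8. If $M=\{0\}$, Lemma 3(b) rules out infinitely many pure iterations. If $H$ has a negative eigenvalue, Step 2 rules them out.

We first locate the limit points of $\{v^k\}$. By Lemma 8(d), $\|y^{k+1}\|\ge(1-O(\tau_k))\|y^k\|$. Since $y^k$ tends to zero and is nonzero for large $k$, we have $\sum_k\tau_k=\infty$.

Fix $i<s$, and suppose that $z_i(y^k)$ does not tend to infinity. Then $z_i(y^k)\le Z$ for some $Z>0$ and infinitely many $k$. By Lemma 9, this holds for all large $k$. Given $\zeta>0$, inequality (14) eventually gives
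$$z_i(y^{k+1})-\zeta\le(1-\gamma\tau_k)\big(z_i(y^k)-\zeta\big),$$
so $\limsup_kz_i(y^k)\le\zeta$. Thus each sequence $z_i(y^k)$ tends to zero or to infinity. Let $i$ be the least index for which it tends to zero, and put $h:=h_i$. Then every limit point $v$ of $\{v^k\}$ is a unit vector of $K$ with $Rv=hv$.

(a) Since $\bar x$ is coupled, no such $v$ lies in $M$. Hence $\liminf_k\chi(v^k)>0$. No such $v$ lies in $(R+\mu I)M$ for any $\mu\ge0$ either, because $(R+\mu I)^{-1}v$ is a multiple of $v$. By Lemma 3(b), $\mu_k\to\infty$.

The shifts of Step 2 are bounded. Therefore, for large $k$, the test (2) fails at $\mu_k/2$ and holds at $\mu_k$. Inserting (7) into these two facts gives the two inequalities.

(b) Since $\|p^k\|/r_k\to0$, Step 4 eventually gives $d^k=\Gamma_2r_kp^k/\|p^k\|$. By Lemma 3(c) and (a), $d^k=\Gamma_2r_k(v^k+O(r_k))$. Equation (13) now becomes
$$d_{SD}(x^{k+1})=r_k\big[(1-t_k\Gamma_2h)v^k+o(1)\big].$$
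By Lemma 8(a), the ratios $r_{k+1}/r_k$ eventually lie in a compact subset of $]0,1[$. Thus $\log(1/r_k)\asymp k$. Iteration $k$ solves $\log_2\mu_k+O(1)\asymp k$ linear systems, and summation gives the count.

(c) Here $\tau_k=t_k/(1+\mu_k)\asymp r_k$. By Lemma 8(d), $\|y^k\|-\|y^{k+1}\|\asymp\|y^k\|^2$. Hence $1/\|y^{k+1}\|-1/\|y^k\|\asymp1$, and the claim follows by summation. □

The lower bound in (a) does not weaken as $\Gamma_1\downarrow0$, so a milder angle test does not help. Item (c) shows that even the linear rate is due to the length safeguard.

**Example 1.** Consider the problem of [9, Example 1],
$$F_1(x)=\frac{x_1^2+x_2^2}2,\qquad F_2(x)=\frac{(x_1-2)^2+(2x_2-2)^2}2 .$$
For $\alpha\in\,]0,1[$ and $b:=1+3\alpha$, the point $\bar x=(2\alpha,4\alpha/b)$ is regular, with $\bar\lambda=(1-\alpha,\alpha)$ and $H=\operatorname{diag}(1,b)$. The space $K$ is spanned by $(-2,b)$. Hence $M=\{0\}$ and $h=(4+b^3)/(4+b^2)<3.4$.

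Take $\Gamma_2=0.1$, the value used in [9]. Theorem 10 applies to every infinite run converging to one of these points. For $\alpha=1/3$, we have $h=3/2$, and the values of $\chi$ at the two unit vectors of $K$ are $\sqrt2/3$ and $2\sqrt2/3$. Therefore
$$\liminf_k r_{k+1}/r_k\ge0.85,\qquad\liminf_k\mu_kr_k\ge\sqrt2/3 .$$
The pure iteration solves this problem in one step.

### 4.2 Typical Starting Points

When $M\ne\{0\}$, pure iterations may occur. We next show that, for standard discrete choices of the step sizes and shifts, most runs started near $\bar x$ never make one.

**Theorem 11.** *Let $\bar x$ be regular and coupled, and let $0<\Gamma_2<1/h_s$. Assume that Step 5 backtracks by a fixed factor and that the positive shifts of Step 2 are powers of two. Then there is an open set of density one at $\bar x$ such that every run started in it is infinite, has no pure iteration, and converges to a point $x^*$ at which the assumptions of Theorem 10 hold. If $h_1$ is simple, the number $h$ in Theorem 10(b) is the smallest eigenvalue of the reduced Hessian at $x^*$.*

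*Proof.* The eigenspace of $h_1$ meets $RM$ only at the origin. Choose $\zeta>0$ such that no nonzero $y\in RM$ has $z_1(y)\le\zeta$. By Lemmas 1(c), 3(b), 8, and 9, there is a closed ball $V$ around $\bar x$ with the following properties.

- Every critical point in $V$ is regular, is coupled, and satisfies the bound on $\Gamma_2$.
- If $x^k\in V$, $y^k\ne0$, and $z_1(y^k)\le\zeta$, then $\mu_k\ne0$, $y^{k+1}\ne0$, and $z_1(y^{k+1})\le\zeta$.

If $h_1$ is simple, we shrink $V$ further. By continuity, we may require that, at critical points of $V$, every eigenvector $w$ of the reduced Hessian that does not belong to the smallest eigenvalue satisfies $z_1(Pw)>\zeta$.

Runs started close to $\bar x$ stay in $V$ and converge, and their limits are critical. Such a run therefore has all the stated properties if it reaches the cone $\{z_1\le\zeta\}$ without a pure iteration.

By Lemma 8(a), the step sizes near $\bar x$ belong to a finite set. Let $\mathcal G_\ell$ be the finite set of products of $\ell$ matrices $I-t\Gamma_2R$ with $t$ in this set, where $\mathcal G_0=\{I\}$. These products are invertible. Let $\mathcal N$ be the union of the orthogonal complement in $K$ of the eigenspace of $h_1$ and the subspaces
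$$G^{-1}(R+\mu I)M,\qquad G\in\bigcup_{\ell\ge0}\mathcal G_\ell,\quad\mu\in\{0,1,2,4,\dots\}.$$
They are proper subspaces of $K$, since $M\ne K$.

Fix a unit vector $v\in K\setminus\mathcal N$. Then $z_1(v)<\infty$, and each factor $I-t\Gamma_2R$ contracts $z_1$ by a fixed ratio. Hence there is $\ell$ such that $z_1(Gv)<\zeta$ for all $G\in\mathcal G_\ell$.

Suppose that a sequence of runs with $x^0\to\bar x$ and $v^0\to v$ violates the conclusion. We claim that, along a subsequence of these runs and for each $k\le\ell$, the iterate $x^k$ is noncritical, $x^k\to\bar x$, and $v^k\to Gv/\|Gv\|$ for some $G\in\mathcal G_k$.

The claim holds for $k=0$. If it holds for some $k<\ell$, then $\mu_k\to\infty$ along the sequence of runs, by Lemma 3(b) and the definition of $\mathcal N$. Thus $d^k=\Gamma_2r_k(v^k+o(1))$. Pass to a subsequence on which $t_k$ is constant. Then (13) gives
$$d_{SD}(x^{k+1})/r_k\to(I-t_k\Gamma_2R)Gv/\|Gv\|\ne0,$$
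which proves the claim for $k+1$.

These runs therefore eventually reach the cone at iteration $\ell$ without a pure iteration, a contradiction. Lemma 2 completes the proof. □

The assumption on Step 2 is vacuous near $\bar x$ when $H$ is positive definite.

### 4.3 Absence of Q-superlinear Convergence

We now consider all runs, including exceptional ones. Let $F$ be $C^3$, let $\bar x$ be regular, and put $T:=\sum_j\bar\lambda_jD^3F_j(\bar x)$. Regard $T[w,w]$ as a vector, and define the quadratic map
$$\Phi(w):=R^{-1}PT[w,w],\quad w\in K.$$
Extend $\Phi$ to the complexification $K_{\mathbb C}$. If it has no zero other than the origin, it induces a morphism of the projective space $\mathbb P(K_{\mathbb C})$, also denoted by $\Phi$. We call $\bar x$ *aperiodic* if this is the case and no periodic point of the morphism lies in $\mathbb P(M_{\mathbb C})$.

We use the following result of Fakhruddin [5, Theorem 5.1]. If $X$ is an irreducible complex projective variety, $\phi\colon X\to X$ is a surjective morphism, and $\phi^*L\otimes L^{-1}$ is ample for some line bundle $L$, then the periodic points of $\phi$ are Zariski dense in $X$.

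**Theorem 12.** *Let $F$ be $C^3$, let $\bar x$ be regular and aperiodic, and let $\Gamma_2h_s<1$. Then no infinite run of Algorithm 1 converges Q-superlinearly to $\bar x$.*

*Proof.* Suppose that one does. By Lemma 8, $r_{k+1}/r_k\to0$, and all late iterations are full pure steps. Put $w^k:=p^k/\|p^k\|$. By Lemma 3(a) and (b), every limit point of $\{w^k\}$ lies in $M$.

Apply (6) at $x^{k+1}=x^k+p^k$ with the weights $\lambda(x^k)$. The terms of order zero and one in the Taylor expansion cancel, so
$$d_{SD}(x^{k+1})=-\tfrac12\|p^k\|^2\big(PT[w^k,w^k]+o(1)\big).$$
If $w^k\to w$ along a subsequence, then $\Phi(w)\ne0$. By Lemma 3(a), $w^{k+1}\to-\Phi(w)/\|\Phi(w)\|$ along that subsequence. Hence the whole forward orbit of $w$ lies in $M$, and the algebraic set
$$Y:=\bigcap_{i\ge0}\Phi^{-i}\big(\mathbb P(M_{\mathbb C})\big)$$
is nonempty.

We have $\Phi(Y)\subset Y$. The images $\Phi^i(Y)$ form a decreasing sequence of nonempty algebraic sets, so they stabilize at a set $Y'$ with $\Phi(Y')=Y'$. Every irreducible component of $Y'$ is the image of a component. Thus $\Phi$ permutes the components, and some iterate $\Phi^\ell$, $\ell\ge1$, maps a component $X$ onto itself.

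For $L=\mathcal O(1)|_X$, the bundle $(\Phi^\ell)^*L\otimes L^{-1}=L^{2^\ell-1}$ is ample. By Fakhruddin's theorem, $X\subset\mathbb P(M_{\mathbb C})$ contains a periodic point of $\Phi$. This contradicts aperiodicity. □

It remains to show that the conditions used in this section are generic.

**Theorem 13.** *Let $F$ be $C^3$ and $2\le m\le n$. For almost every polynomial map $\pi\colon\mathbb R^n\to\mathbb R^m$ of degree at most three, almost every point of the manifold of regular points of $F+\pi$ is coupled and aperiodic. If $n\le2m-2$, almost every such point also has $M=\{0\}$.*

*Proof.* First fix the Jacobian, and hence $K$, and let $(H,T)$ vary. The blocks $R$ and $W:=(I-P)H|_K$ of $H$ are independent variables, and $M=\ker W$. The map $\Phi$ does not depend on $W$.

For almost every $(R,T)$, the eigenvalues of $R$ are simple and $\Phi$ has no complex zero other than the origin. Indeed, such a zero exists only if the discriminant of the cubic form $T|_K$ vanishes, and the discriminant is nonzero for the sum of the cubes of the coordinates.

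For such $(R,T)$, each iterate $\Phi^\ell$ has finitely many fixed points. Otherwise it would fix a projective curve pointwise, and the degree of that curve would equal $2^\ell$ times itself. Thus the periodic points of $\Phi$ and the eigendirections of $R$ form a countable set of complex lines. Since $K^\perp\ne\{0\}$, the real maps $W$ that annihilate a given line form a proper subspace. Hence almost every $W$ annihilates none of them. If $n\le2m-2$, then $\dim K\le\dim K^\perp$, and almost every $W$ is injective. The required properties therefore hold for almost every $(H,T)$ with $R$ positive definite.

Now let $\Sigma$ be the set of pairs $(x,\pi)$ such that $x$ is regular for $F+\pi$. Use the $C^1$ coordinates
$$\big(x,\ \pi(x),\ J(F+\pi)(x),\ D^2\pi(x),\ D^3\pi\big).$$
In these coordinates, $\Sigma$ is an open subset of the manifold on which the third entry has rank $m-1$. With the first three entries fixed, $(H,T)$ is an affine surjective function of the last two. By Fubini's theorem, the exceptional pairs, which form a Borel set, have measure zero in $\Sigma$.

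Finally, as in Lemma 1(c), $\Sigma$ is locally the zero set of $Pd_{SD}$, whose derivative with respect to $x$ maps onto $K$. Thus $(x,\pi)\mapsto\pi$ is a submersion on $\Sigma$. A second application of Fubini's theorem, in countably many charts, completes the proof. □

## 5 Final Remarks

The answer to our question depends on the descent test. The pure Newton-Gradient iteration has the local rate of Newton's method at nonsingular critical points. Under the assumptions of Theorems 10 and 11, the safeguarded iteration solves more and more linear systems to produce what is asymptotically a multiple of the steepest descent direction. Algorithm 2 keeps the fast rate and the bound $F\le F(x^0)$, at the price of steps that need not be descent directions.

These results are asymptotic, and we report no numerical experiments. They do not conflict with the good performance observed in [9] at a fixed tolerance. The effect is also absent when all the Hessians are multiples of the identity, as in the test problems BK1, JOS1, and ZLT1, since the pure direction is then parallel to $d_{SD}$.

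Some cases remain open. Section 4 does not cover limits with zero multipliers, problems with $m>n$, or values $\Gamma_2\ge1/h_s$. Moreover, when $H$ is positive semidefinite and $M\ne\{0\}$, Theorem 12 excludes Q-superlinear convergence but does not exclude exceptional runs with infinitely many scattered pure steps. We do not know whether such runs exist for generic problems.
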